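\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\Pn}{\mathbb{P}_n}

\title{A Short Proof of Efficiency for Joint QoL--Survival Estimation
under Truncation by Death}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\sc Summary}
When patients may die before their quality of life (QoL) is recorded, treatments
can be compared through the probability of being alive with a score above a
threshold. Martinussen, Holst, Pipper and Andersen obtained the efficient
influence function of this probability from the projection theory for censored
data. We give a proof that needs no projection formula, martingale theory or
product integration. It rests on one observation: given the covariates, each
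record is a function of just one of two independent blocks of variables.
Efficiency then follows from three equalities between expectations. The same two
blocks give the exact remainder of the one-step estimator, and hence its limit
distribution. The remainder also shows that the five original rate conditions
suffice when read in absolute value, but not when read as signed expectations.

\section{Introduction}

A QoL score exists only for patients who live long enough to report it.
\citet{mhpa} therefore study the joint probability of surviving to a landmark time
and having a score above a given level. Their Theorem~3.1 gives the efficient
influence function (EIF) of this probability under confounding and
right-censoring, and their Theorem~4.1 gives the limit distribution of the
associated one-step estimator. It is fairly easy to check that a given expression
is an influence function. The harder part is to show that no other one has
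smaller variance.

Earlier arguments for results of this type are of three kinds. The first projects
an inverse probability weighted function on the censoring scores
\citep{rr,vdlr,vdv04,tsiatis}; recent instances are \citet{sandqvist} and
\citet{mao}. One shows that these scores are martingale integrals and then finds
the projection from their covariances. \citet{mhpa} take this route, citing
Chapter~10 of \citet{tsiatis} for that work. The second kind differentiates a
product-integral formula for the estimand, as \citet{westling} do for the survival
function. The answer involves the martingale of the death process, and passing to
the censoring martingale takes a further calculation \citep[Theorem~4]{baerb}. The
third kind verifies a von Mises expansion. This identifies an influence function,
but efficiency needs additional knowledge of the model \citep[Remark~3]{baera}.

The proof given here instead uses the shape of a censored record. Apart from the
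covariates, a complete record in the treated arm depends only on the outcome under
treatment, while any other record depends only on the remaining variables. This
allows the candidate to be compared directly with an arbitrary competitor, without
ever describing the set of competitors. We have not seen that step elsewhere.

The other ingredients are known, and we prove them in the form needed.
Representation \eqref{eq:rep} rearranges the identity of \citet{rr} for censoring
weights, with controls regarded as missing from the start as in \citet{bai}. The
conditional means \eqref{eq:means} express double robustness \citep{vdlr,rubin}.
Product formulas for the bias appear in \citet{westling} and \citet{sandqvist}, and
the sample-splitting step is standard \citep{chern,kennedy}. All proofs are in the
Supplementary Material.

\section{Separating the outcome from its observation}

\subsection{Preliminaries}

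Let $T>0$ be the survival time, $Y$ the marker at the landmark time $t$, $C>0$ the
censoring time, $A$ the binary treatment and $L$ the baseline covariates. With
$T^*=T\wedge C$ and $T_t^*=t\wedge T^*$, a record is
$$
O=\{T_t^*,\ I(T\wedge t\le C),\ I(t=T_t^*),\ YI(t=T_t^*),\ A,\ L\}.
$$
The model is $C\cip Z\mid A,L$, where $Z=\{T,YI(t<T)\}$. Fix a threshold $y$ and,
leaving out the argument $L$, write
\begin{gather*}
\pi=P(A=1|L),\qquad S(r)=P(T>r|A=1,L),\qquad K(r)=P(C>r|A=1,L),\\
G=P(Y>y|T>t,A=1,L),\qquad Q=GS(t).
\end{gather*}
The estimand is $\eta=E(Q)$, which \citet{mhpa} call $\eta_1(y)$. The censoring
hazard is $d\Lambda(r)=-dK(r)/K(r-)$, and for a treated subject
$$
dM_C(r)=I(T>r)\{dI(C\le r)-I(C\ge r)\,d\Lambda(r)\}.
$$
This is the usual censoring martingale increment, with deaths preceding censorings
at ties \citep{gill,baerb}. We use only its definition. With $\int_0^t$ denoting
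integration over $(0,t]$ and with $0/0=0$, put
\begin{equation}\label{eq:phi}
\phi=Q+\frac{A}{\pi}\left\{\frac{I(t<T^*)I(Y>y)}{K(t)}
+Q\int_0^t\frac{dM_C(r)}{S(r)K(r)}-Q\right\}.
\end{equation}
Throughout we impose the conditions implicit in calling $\phi-\eta$ an influence
function: $\pi K(t)>0$ a.s., so that $\phi$ is defined; $P(T^*=t)=0$, so that it is
a function of $O$; and $E(\phi^2)<\infty$. No further continuity is assumed.

\subsection{Two independent blocks}

Let $X=\{T^1,Y^1I(t<T^1)\}$ equal $Z$ when $A=1$. When $A=0$, draw $X$ afresh from
the law of $Z$ given $A=1$ and $L$. Thus $X$ serves as the outcome under treatment,
and its construction requires no assumption. Let $V$ consist of $A$, $C$ and, for
controls only, $Z$. The law of $X$ given $(L,V)$ does not depend on $V$, so
$$
X\cip V\mid L.
$$
For $W=I(T^1>t,Y^1>y)$ we have $E(W|L)=Q$ and $\eta=E(W)$.

Call $\Gamma=\{A=1,\ T^1\wedge t\le C\}$ the complete case. Outside $\Gamma$,
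either the subject is a control or the record is $(C,0,0,0,1,L)$. Hence
\begin{equation}\label{eq:either}
\text{$O$ is a function of $(L,X)$ on $\Gamma$, and a function of $(L,V)$ outside
$\Gamma$.}
\end{equation}

The two blocks also enter $\phi$ separately. For $0\le r\le t$ define a prediction
and a weight,
$$
m(r)=\frac{Q\,I(T^1>r)}{S(r)},\qquad w(r)=\frac{A\,I(C>r)}{\pi K(r)}.
$$
Set $w(0-)=1$, so that treatment assignment is a jump of $w$ at time zero.

\begin{lem}\label{lem:rep}
We have
\begin{equation}\label{eq:rep}
\phi=W+\int_{[0,t]}\{W-m(r)\}\,dw(r),
\end{equation}
and this remains true when $\pi,G,S,K$ are replaced by estimates on both sides. At
the true values, $\phi$ is bounded given $L$, and
\begin{equation}\label{eq:means}
E(\phi|L,X)=W,\qquad E(\phi|L,V)=Q.
\end{equation}
\end{lem}

\section{Debiased learning without projections}\label{sec:eif}

We use the usual definition of efficiency for coarsened data
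\citep[Chapter~7]{tsiatis}. A regular submodel varies the two factors of the law
$p(l,x)p(v|l)$ within the model, differentiably in quadratic mean. Its score is
$a(L,X)+b(L,V)$, where $a$ and $b$ are square-integrable, $E(a)=0$ and $E(b|L)=0$.
The first factor is unrestricted, so the tilt $(1+\epsilon a)p(l,x)$ realizes any
bounded mean-zero $a$ together with $b=0$.

Along any path that is differentiable in quadratic mean with score $s$, a statistic
$O$ has score $E(s|O)$, and the mean of a bounded variable $U$ has derivative
$E(Us)$ \citep[Chapter~25]{vdv98}. Since $E(Wb)=0$, the derivative of $\eta$ is
$E(Wa)$. An influence function is therefore a mean-zero, square-integrable function
$D$ of $O$ such that
\begin{equation}\label{eq:grad}
E\{D(a+b)\}=E(Wa)\quad\text{for every regular submodel,}
\end{equation}
and the EIF is the one with the smallest variance. The following is Theorem~3.1 of
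\citet{mhpa}.

\begin{thm}\label{thm:eif}
In the model $C\cip Z\mid A,L$, the efficient influence function of $\eta$ based on
$O$ is $D^*=\phi-\eta$, with $\phi$ given by \eqref{eq:phi}.
\end{thm}

\noindent{\bf Remarks}
\begin{itemize}
\item[(i)] To show that the variance is minimal, the proof uses only submodels with
$b=0$. So $D^*$ is also the EIF when the propensity score or the censoring law is
known, or is restricted by a separate model. This includes randomized trials.
\item[(ii)] Ties between death and censoring are allowed, $S(t)$ may vanish for some
covariate values, and $\pi K(t)$ need not be bounded away from zero.
\end{itemize}

\section{Exact remainder and large sample results}\label{sec:est}

Let $\pi_n\in(0,1]$, $G_n\in[0,1]$ and survival functions $S_n,K_n$, positive on
$[0,t]$, be fitted on a separate training sample. Expectations involving them hold
that sample fixed. Define $Q_n,\Lambda_n,m_n,w_n$ and $\phi_n$ by substitution. The
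one-step estimator is $\hat\eta=\Pn\phi_n$, where $\Pn$ averages over $n$ i.i.d.\
records. \citet{mhpa} assume consistent nuisance estimators without specifying a
norm. All we need is
\begin{equation}\label{eq:cons}
E\{(\phi_n-\phi)^2\}=o_p(1),
\end{equation}
which Remark (i) below deduces from consistency of the individual estimators. Put
\begin{align*}
B_1&=\frac{\pi_n-\pi}{\pi_n}\,S_n(t)(G_n-G),&
B_2&=\frac{\pi_n-\pi}{\pi_n}\,G\,(S_n-S)(t),\\
B_3&=\frac{K_n-K}{K_n}(t)\,S_n(t)(G_n-G),&
B_4&=\frac{K_n-K}{K_n}(t)\,G\,(S_n-S)(t),
\end{align*}
$$
B_5=\pi Q_n\int_0^t\frac{K(r-)}{K_n(r)}\,\frac{S_n-S}{S_n}(r)\,
d(\Lambda_n-\Lambda)(r).
$$
These are the five functions of $L$ in their Theorem~4.1, with $K(r-)$ written for
$K(r)$ so as to cover censoring laws with atoms.

\begin{thm}\label{thm:clt}
Under \eqref{eq:cons}, $\hat\eta-\eta=\Pn D^*+R_n+o_p(n^{-1/2})$, where
\begin{equation}\label{eq:rem}
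R_n=E(\phi_n)-\eta=E\left(B_1+B_2+\frac{\pi B_3+\pi B_4+B_5}{\pi_n}\right),
\end{equation}
and the sample variance of $\phi_n$ is consistent for $\sigma^2=\mathrm{var}(D^*)$.
Hence $\hat\eta$ is asymptotically linear with influence function $D^*$ if and only
if $R_n=o_p(n^{-1/2})$, and then $n^{1/2}(\hat\eta-\eta)\to N(0,\sigma^2)$ in
distribution. In particular, this holds when $\pi_n$ is bounded away from zero and
$E|B_j|=o_p(n^{-1/2})$ for $j=1,\dots,5$.
\end{thm}

\noindent{\bf Remarks}
\begin{itemize}
\item[(i)] Condition \eqref{eq:cons} holds if $\pi_nK_n(t)\ge c$ for a constant
$c>0$ and
$$
|\pi_n-\pi|+|G_n-G|+\sup_{r\le t}|S_n-S|(r)+\sup_{r\le t}|K_n-K|(r)\to0
$$
in probability, jointly over the training sample and $L$.
\item[(ii)] \citet{mhpa} print the rate conditions as $E(B_j)=o_p(n^{-1/2})$ and
interpret them through products of convergence rates. Such bounds control $E|B_j|$,
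and with that reading their theorem is the last assertion of
Theorem~\ref{thm:clt}. By \eqref{eq:rem}, the absolute values may be dropped when
$\pi$ and $\pi_n$ do not depend on $L$. In general the signed version is false, as
the example in the Supplementary Material shows. Formula \eqref{eq:rem} also
corrects the remainder in their supplement, where the integral term lacks the factor
$1/\pi_n$, and both that term and the third-order term have the opposite sign.
\item[(iii)] For cross-fitting with a fixed number of folds of comparable size,
apply the theorem to each fold and average the expansions. Exchanging the treatment
labels gives the control arm, and subtracting the two expansions gives the treatment
contrast.
\end{itemize}

\section{Concluding remarks}

Both theorems start from \eqref{eq:rep}. Averaging over one block at a time shows
that $D^*$ is an influence function, and averaging over both gives the remainder.
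Property \eqref{eq:either} supplies efficiency.

That property also marks the limit of the method. If time-varying covariates are
recorded before censoring, an incomplete record depends on both blocks, and our
argument does not replace the general theory. We have also not considered markers
that are missing among uncensored survivors.

\clearpage
\section*{Supplementary Material}

\noindent{\it Example showing that signed rate conditions do not suffice.}

Take $t=1$ and $\pi=G=1/2$. Let $L=\pm1$ with equal probability, let $T$ and $C$ be
unit exponential, and let $L,A,T,C,Y$ be independent. For $n>256$ put
$\epsilon=n^{-1/8}<1/2$ and
$$
\pi_n=\frac{\pi}{1+\epsilon L},\qquad G_n=G,\qquad
K_n(r)=\frac{e^{-r}}{1+\epsilon Lr},\qquad
S_n(r)=\frac{e^{-r}}{1-\epsilon r(1-r)}.
$$
Both curves decrease from 1 on $[0,1]$, and the conditions of Remark (i) in
Section~\ref{sec:est} hold. Since $G_n=G$ and $S_n(1)=S(1)$, we have
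$B_1=\dots=B_4=0$. Moreover,
$$
B_5=\pi Q\int_0^1\epsilon r(1-r)\,\epsilon L\,dr=\pi Q\epsilon^2L/6 ,
$$
so all five expectations $E(B_j)$ are zero. Yet \eqref{eq:rem} gives
$R_n=Q\epsilon^3/6$ with $Q=1/(2e)$. By Theorem~\ref{thm:clt},
$n^{1/2}(\hat\eta-\eta)=n^{1/8}/(12e)+O_p(1)$, which diverges. \hfill$\square$

\bigskip
\noindent{\it Proof of Lemma \ref{lem:rep}.}

Since $d(1/K)=d\Lambda/K$, the product rule gives, for right-continuous $u$ of
bounded variation,
\begin{equation}\label{eq:prod}
d(u/K)(r)=\{du(r)+u(r-)\,d\Lambda(r)\}/K(r).
\end{equation}
Take $u(r)=I(C>r)$ and recall that $T^1=T$ when $A=1$. This gives
$m\,dw=-(A/\pi)Q\,dM_C/(SK)$ on $(0,t]$. At zero, $m\,dw$ has mass $Q(A/\pi-1)$.
Thus \eqref{eq:phi} reads $\phi=Ww(t)-\int_{[0,t]}m\,dw$, which is \eqref{eq:rep}.
Nothing so far requires the nuisance functions to be the true ones.

Now fix $L$. The integrand $W-m$ lies in $[-1,1]$ and depends only on $X$. The
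integrator $w$ has total variation at most $2/\{\pi K(t)\}$ and depends only on $V$.
So $\phi$ is bounded, and by independence and Fubini's theorem either factor can be
averaged with the other held fixed. As $E\{w(r)|L\}=1=w(0-)$ and $E\{W-m(r)|L\}=0$
for all $r$, both averages of the integral vanish. This proves \eqref{eq:means}.
\hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:eif}.}

By \eqref{eq:means}, $D^*$ has mean zero and
$$
E\{D^*(a+b)\}=E\{(W-\eta)a\}+E\{(Q-\eta)b\}=E(Wa).
$$
So $D^*$ is an influence function.

Let $D^*+f$ be any other. Then $E(f)=0$, and \eqref{eq:grad} gives $E(fa)=0$ for
every bounded mean-zero $a(L,X)$. Hence $E(f|L,X)=0$, and $f$ is orthogonal to
$Q-\eta$. We show that $f$ is also orthogonal to $g=\phi-Q$, for which
$E(g|L,V)=0$ by \eqref{eq:means}.

Fix $L$ and take all expectations conditionally on it. If $S(t)=0$, then $W=Q=0$ and
$g=0$, so suppose $S(t)>0$. By \eqref{eq:either} we can write
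$$
g=g_1(X)\ \text{ on }\Gamma,\qquad f=f_0(V)\ \text{ outside }\Gamma,
$$
and we may take $f_0=0$ on $\{A=1,C\ge t\}$, which is contained in $\Gamma$. That
event has positive probability and is independent of $X$. Therefore $g_1$ is
bounded, like $g$, and $E(g_1)=E(g|A=1,C\ge t)=0$. Likewise $f_0$ is integrable,
because $|f_0|\le|f|$ on $\{T^1>t\}$, an event of positive probability that is
independent of $V$. Now
$$
E(fg)=E\{f(g-g_1)\}=E\{f_0(g-g_1)\}=0.
$$
The first equality holds because $E(f|X)=0$, the second because $g-g_1$ vanishes on
$\Gamma$, and the third because $E(g-g_1|V)=0$.

Averaging over $L$ gives $E(fD^*)=0$. Hence
$\mathrm{var}(D^*+f)=\mathrm{var}(D^*)+E(f^2)$, and $D^*$ is the unique influence
function of smallest variance. \hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:clt}.}

Put $\rho(r)=E\{w_n(r)|L\}=\pi K(r)/\{\pi_nK_n(r)\}$, with $\rho(0-)=1$. Write
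\eqref{eq:rep} for $\phi_n$ and average both of its independent factors:
\begin{align*}
E(\phi_n|L)-Q&=\int_{[0,t]}\left(Q-Q_n\frac{S}{S_n}\right)d\rho\\
&=(Q_n-Q)\{1-\rho(t)\}+Q_n\int_0^t\frac{S_n-S}{S_n}\,d\rho .
\end{align*}
The last integral has no contribution from zero because $S_n(0)=S(0)=1$. Rule
\eqref{eq:prod} for $K_n$ gives
$d(K/K_n)(r)=\{K(r-)/K_n(r)\}\,d(\Lambda_n-\Lambda)(r)$, so the last term is
$B_5/\pi_n$. The first term is $B_1+B_2+(\pi/\pi_n)(B_3+B_4)$, because
$$
Q_n-Q=S_n(t)(G_n-G)+G\,(S_n-S)(t),\qquad
1-\rho(t)=\frac{\pi_n-\pi}{\pi_n}+\frac{\pi}{\pi_n}\,\frac{K_n-K}{K_n}(t).
$$
This proves \eqref{eq:rem}.

Next, $\hat\eta-\eta-\Pn D^*-R_n=\Pn(\phi_n-\phi)-E(\phi_n-\phi)$. Given the training
sample, this has mean zero and variance at most $E\{(\phi_n-\phi)^2\}/n$, so it is
$o_p(n^{-1/2})$ by \eqref{eq:cons} and Chebyshev's inequality. The empirical standard
deviations of $\phi_n$ and $\phi$ differ by at most $\{\Pn(\phi_n-\phi)^2\}^{1/2}$,
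which is $o_p(1)$ by Markov's inequality. The law of large numbers and the central
limit theorem, applied to $\phi$, give the stated limits. Finally, if $\pi_n\ge c>0$,
then $|R_n|\le c^{-1}\sum_jE|B_j|$. \hfill$\square$

\bigskip
\noindent{\it Proof of Remark (i) in Section \ref{sec:est}.}

Both $m$ and $m_n$ take values in $[0,1]$. The functions $m$ and $w_n$ are
nondecreasing until they drop to zero, so their total variations are at most $2$ and
$2/c$. By \eqref{eq:rep}, $|\phi_n|\le1+2/c$ and
$$
\phi_n-\phi=\int_{[0,t]}(m-m_n)\,dw_n+\int_{[0,t]}(W-m)\,d(w_n-w).
$$
Integrating the second term by parts yields
$$
|\phi_n-\phi|\le(2/c)\sup_{r\le t}|m_n-m|(r)+3\sup_{r\le t}|w_n-w|(r).
$$
Both suprema tend to zero in probability, since the limiting denominators satisfy
$\pi K(r)\ge\pi K(t)>0$ and, for $r<T^1$, $S(r)\ge S(T^1-)>0$ a.s. Thus
$\phi_n\to\phi$ in probability and, being uniformly bounded, in mean square, jointly
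over $O$ and the training sample. Markov's inequality gives \eqref{eq:cons}.
\hfill$\square$

\end{document}
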